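# The Variational Attitude Estimator with Biased Angular Velocity and Sampled Direction Measurements: Convergence up to the Half-Turn Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational attitude estimator of Izadi, Viswanathan, Sanyal, Silvestre and Oliveira recovers the attitude of a rigid body and a constant gyro bias from almost all initial estimates. Their convergence theorem requires two known directions to be measured at every instant. In this work, the theorem is extended to directions measured only at discrete, possibly irregular, times. An explicit sampled form of the estimator converges almost globally and exponentially whenever the body turns through at most a known angle $\theta<\pi$ between samples. No bound on the bias is needed. With a reset rule, the estimator is globally exponentially stable, and input-to-state stable with respect to sensor noise and bias drift. No estimator can improve on the threshold $\pi$, even for arbitrarily small biases. When two directions separated by an angle $\gamma$ are sampled asynchronously, the admissible product of angular speed and sampling gap has the exact order $\sqrt\gamma$.

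## 1. Introduction

Rate gyros usually deliver data much faster than star trackers, cameras and magnetometers. Between two direction measurements the attitude must be propagated with the gyros alone, and any bias is integrated along with the motion. We consider estimation of attitude and bias in this setting, starting from the variational estimator of [1], [2]. The main theorem of [1] states almost global convergence when directions are measured continuously. A discretization is also given there, without a convergence proof.

The scheme presented here has the following properties: (1) it is explicit, and tends to the estimator of [1] as the sampling period tends to zero; (2) it dissipates the same energy as that estimator, without a small-step approximation; (3) it converges almost globally and exponentially, for every bias, under any bound $\theta<\pi$ on the angle turned between samples; (4) with a reset, it converges globally and tolerates noise and bias drift of any size; and (5) the condition $\theta<\pi$ is necessary for any estimator.

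With continuous direction measurements, bias estimation is well understood. The complementary filter [3] converges almost globally. Global convergence has been obtained with resets [4], hybrid switching [5], and observers in Euclidean space [6], [7]. Delayed measurements are treated in [8]. For sampled directions, almost global or global results are given in [9]–[13]. The closest are the multi-rate variational estimator of Bhatt, Sanyal and Sukumar [12] and the globally asymptotically stable multi-rate observer of Wang and Tayebi [13]. These results for sampled directions assume unbiased gyros, so that an old measurement can be propagated exactly.

In visual-inertial navigation, bias is commonly fitted to preintegrated gyro data by local optimization [14], and Cayley coordinates are used for preintegration in [15]. We know of no earlier result that determines the sampling threshold for joint attitude and bias estimation and attains it from arbitrary initial estimates.

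Several ingredients are borrowed. The energy is that of [1], the bias Jacobian and first-order bias correction are as in [14], and resetting the attitude estimate is an idea used in [4]. The main new ingredient is Lemma 3.1: below a half turn, the Gibbs vector of the integrated attitude increment is a strongly monotone function of the bias error, however the axis of rotation moves.

Section 2 gives the measurement model and shows that the half-turn condition is necessary. Section 3 constructs the estimator. Section 4 proves its stability and convergence. Section 5 treats asynchronous sensors, and Section 6 concludes.

## 2. Measurement Model

Let $\angle A\in[0,\pi]$ be the principal angle of $A\in\mathrm{SO}(3)$. The metric $d(A,B)=\angle(A^TB)$ is bi-invariant, and $\|A-B\|\le d(A,B)$ in the operator norm. Write $x^\times y=x\times y$, and let $\mathrm{vex}$ be the inverse of $(\cdot)^\times$. If $\dot X=Xf^\times$, $\dot X'=X'f'^\times$ and $X(s)=X'(s)$, then differentiating $XX'^T$ gives

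$$d(X(t),X'(t))\le\int_s^t|f-f'|. \tag{1}$$

In particular, $x\mapsto\exp(x^\times)$ is 1-Lipschitz.

The attitude satisfies $\dot R=R\Omega^\times$, with $\Omega$ locally integrable. At times $t_0<t_1<\cdots$, two or more known noncollinear directions are measured in the body frame. Solving Wahba's problem [16] gives a measured attitude $R_k^m\in\mathrm{SO}(3)$, which equals $R_k=R(t_k)$ in the absence of noise. Put $\nu_k=d(R_k^m,R_k)$, $I_k=[t_k,t_{k+1})$ and $h_k=t_{k+1}-t_k$. The gyros provide

$$\Omega^m(t)=\Omega(t)+\beta_k+w(t),\qquad t\in I_k, \tag{2}$$

where $\beta_k$ is the bias and $w$ is locally integrable noise. The total disturbance in step $k$ is

$$\eta_k=\nu_k+\nu_{k+1}+\int_{I_k}|w|+|\beta_{k+1}-\beta_k|. \tag{3}$$

The data are called *exact* if all $\eta_k$ vanish. The bias is then an unknown constant $\beta\in\mathbb R^3$. We assume that

$$0<h_{\min}\le h_k\le h,\qquad \int_{I_k}|\Omega|\le\theta\quad\text{for all }k, \tag{4}$$

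with $h$ and $\theta$ known. If $|\Omega|\le\bar\Omega$, one may take $\theta=\bar\Omega h$. The following result limits the admissible values of $\theta$.

**Proposition 2.1.** *Let $t_k=kh$. If $\theta\ge\pi$, there are two motions satisfying (4), with different constant biases, that produce the same exact data. If $\theta>\pi$, both biases can be taken arbitrarily small. No estimator converges to the true bias for both motions.*

*Proof:* Identify $\mathbb R^3$ with the span of the quaternions $\mathbf i,\mathbf j,\mathbf k$, and start both motions at $I$. For the first claim, take $\Omega_\pm=\pm(\pi/h)\mathbf k$ and $\beta_\pm=-\Omega_\pm$.

For the second, take $\Omega_\pm=\pm a\mathbf i+c(t)\mathbf k$ and $\beta_\pm=\mp a\mathbf i$, so that the gyro outputs agree. Here $c(t)=c_0=(\varphi^2/\delta^2-a^2)^{1/2}$ on the centered subinterval of length $\delta$ of each $I_k$, and $c(t)=0$ elsewhere. With $\alpha=a(h-\delta)/2$, the increment of the first motion over $I_k$ has the quaternion

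$$e^{\alpha\mathbf i}\Big(\cos\frac\varphi2+\mathbf i\frac{a\delta}{\varphi}\sin\frac\varphi2\Big)+\mathbf k\frac{c_0\delta}{\varphi}\sin\frac\varphi2 .$$

Replacing $a$ by $-a$ changes only the sign of the $\mathbf i$-component,

$$F(\varphi)=\sin\alpha\cos\frac\varphi2+\frac{a\delta}\varphi\cos\alpha\sin\frac\varphi2 .$$

Fix $\varphi_1\in(\pi,\min\{\theta,2\pi\})$. Then fix $\delta>0$ so small that $\frac{h-\delta}2\cos\frac{\varphi_1}2+\frac\delta{\varphi_1}\sin\frac{\varphi_1}2<0$. For all small $a>0$ we have $F(\pi)>0>F(\varphi_1)$, so $F$ has a zero $\varphi\in(\pi,\varphi_1)$. For this $\varphi$ the sampled attitudes agree. The angle turned in $I_k$ is $\varphi+2\alpha$, which is at most $\theta$ for small $a$. $\square$

From now on, $\theta<\pi$.

## 3. Attitude State and Bias Estimation from Sampled Directions

Let $K$ be symmetric positive definite with distinct eigenvalues. Let $\Phi$ be $C^2$, with $\Phi(0)=0$ and $\Phi'>0$. For the attitude error $Q=R\hat R^T$, define

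$$\begin{aligned}\mathcal U(Q)&=\Phi\big(\mathrm{tr}(K-KQ)\big),\\ \sigma(R,\hat R)&=\Phi'\big(\mathrm{tr}(K-KQ)\big)\,\mathrm{vex}(R^TK\hat R-\hat R^TKR).\end{aligned} \tag{5}$$

With exact direction measurements, the estimator of [1] is

$$\dot{\hat R}=\hat R\hat\Omega^\times,\qquad m\dot\omega=-m\hat\Omega\times\omega+\sigma-D\omega,\qquad P\dot{\hat\beta}=\sigma, \tag{6}$$

where $\hat\Omega=\Omega^m-\omega-\hat\beta$, $m>0$, and $D,P$ are symmetric positive definite.

It is shown in [2], and restated in [12, Lemmas 2.1 and 2.2], that $\mathrm{tr}(K-KQ)$ has exactly four critical points, all nondegenerate. These are the minimum $I$, two saddles and a maximum. Since $\Phi'>0$, the same holds for $\mathcal U$.

The derivative of $\mathcal U(R\hat R^T)$ along $\delta\hat R=\hat Rx^\times$ is $\sigma\cdot x$, so $|\sigma(R,\hat R)|=|\nabla\mathcal U(Q)|$. Let $\Lambda$ be both a bound for $|\sigma|$ and a Lipschitz constant of $\sigma$ in each argument. If $\hat R'=\hat R\exp(x^\times)\exp(x'^\times)$, integration along the two arcs gives

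$$\mathcal U(R\hat R'^T)\le\mathcal U(R\hat R^T)+\sigma\cdot(x+x')+\tfrac\Lambda2(|x|+|x'|)^2. \tag{7}$$

Taking $x=-\sigma/\Lambda$ and $x'=0$ shows that $|\nabla\mathcal U|^2\le2\Lambda\mathcal U$. Hence $\sqrt{\mathcal U}$ is Lipschitz.

Samples of $\sigma$ do not detect every bias error. For a body at rest, a bias error of norm $2\pi/h$ returns the estimate to the true attitude after each period $h$, and gives a false equilibrium of the integrator in [1]. We therefore construct a second residual.

### A. Monotonicity of the Attitude Increment

For $f$ integrable on $[0,T]$ and $v\in\mathbb R^3$, let

$$\dot X_v=X_v(f+v)^\times,\quad X_v(0)=I,\qquad J_v=X_v(T)^T\int_0^TX_v(t)\,dt. \tag{8}$$

By variation of constants, the derivative with respect to $v$ in the direction $u$ is

$$\partial_uX_v(t)=\Big(\int_0^tX_v(s)u\,ds\Big)^{\!\times}X_v(t),\qquad \partial_uX_v(T)=X_v(T)(J_vu)^\times. \tag{9}$$

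The matrix $X_v(T)^TX_v(t)$ is the inverse of the increment over $[t,T]$. Thus (1) gives

$$\|J_v\|\le T,\qquad\|J_v-J_{v'}\|\le\tfrac12T^2|v-v'|. \tag{10}$$

For $\angle A<\pi$, the Gibbs vector of $A$ is $G(A)=\mathrm{vex}(A-A^T)/(1+\mathrm{tr}A)$.

**Lemma 3.1.** *Let $\Theta<\pi$ and $\mathcal C=\{v:\int_0^T|f+v|\le\Theta\}$. For all $v,v'\in\mathcal C$,*

$$\big(G(X_v(T))-G(X_{v'}(T))\big)\cdot(v-v')\ge\frac T2\cos^2\frac\Theta2\,|v-v'|^2. \tag{11}$$

*Proof:* For $v\in\mathcal C$, put $A=X_v(T)$. By (1), $\angle A\le\Theta$, so $0<1+\mathrm{tr}A\le4$. Along $\delta A=Ax^\times$, the kinematic equation of the Gibbs vector [17] is

$$\delta G=\tfrac12(I+G^\times+GG^T)x=\frac{(I+A)x}{1+\mathrm{tr}A}.$$

Substituting $x=J_vu$ from (9) gives

$$\partial_uG(X_v(T))=\frac1{1+\mathrm{tr}A}\int_0^T\big(X_v(t)+A^TX_v(t)\big)u\,dt.$$

Let $\alpha=\angle X_v(t)$ and $\alpha'=\angle(A^TX_v(t))$. Applying (1) on $[0,t]$ and on $[t,T]$ gives $\alpha+\alpha'\le\Theta$. Every rotation $B$ satisfies $u\cdot Bu\ge|u|^2\cos\angle B$, and

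$$\cos\alpha+\cos\alpha'=2\cos\frac{\alpha+\alpha'}2\cos\frac{\alpha-\alpha'}2\ge2\cos^2\frac\Theta2 .$$

Therefore $u\cdot\partial_uG\ge\frac T2\cos^2\frac\Theta2\,|u|^2$ throughout $\mathcal C$. This set is convex, so integration along the segment from $v'$ to $v$ proves (11). $\square$

### B. The Bias Residual

Put $\varepsilon=(\pi-\theta)/4$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\theta+2\varepsilon]$ and $0$ on $[\pi-\varepsilon,\infty)$. Define

$$\Gamma(A)=\frac{\mathrm{vex}(A-A^T)}{\max\{1+\mathrm{tr}A,\ 4\sin^2(\varepsilon/2)\}}.$$

This map is bounded and Lipschitz, and it equals $G(A)$ when $\angle A\le\pi-\varepsilon$.

On $I_k$, hold the bias estimate at $\hat\beta_k$ and put $f=\Omega^m-\hat\beta_k$. Integrate $\dot X=Xf^\times$ from $X(t_k)=I$. With $\varrho=(|f|^2+\varepsilon^2/h^2)^{1/2}$, form

$$\begin{gathered}X_k=X(t_{k+1}),\qquad J_k=X_k^T\int_{I_k}X,\\ y_k=\int_{I_k}f,\qquad \ell_k=\int_{I_k}\varrho,\qquad n_k=\frac1{h_k}\int_{I_k}\frac f\varrho .\end{gathered} \tag{12}$$

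These are running integrals, so no gyro data need be stored. With $Y_k=(R_k^m)^TR_{k+1}^m$, the residual is

$$g_k=\chi(\ell_k)\big(\Gamma(X_k)-\Gamma(Y_k)\big)+\big(1-\chi(\ell_k)\big)n_k+\big(1-\chi(|y_k|)\big)y_k. \tag{13}$$

The first term acts where Lemma 3.1 applies. The other two act when $\hat\beta_k$ predicts more turning than (4) allows. Denote the bias error by $b_k=\beta_k-\hat\beta_k$.

**Lemma 3.2.** *The residual is a globally Lipschitz function of $(f,Y_k)$ in the metric $\int_{I_k}|f-f'|+d(Y_k,Y_k')$. It has a Lipschitz constant $c_2\ge1$ depending only on $\theta$, $\chi$ and $h/h_{\min}$. For exact data and every $b_k\in\mathbb R^3$,*

$$b_k\cdot g_k\ge c_1h_k|b_k|^2,\qquad|g_k|\le c_2h_k|b_k|,\qquad\text{where } c_1=\frac{\varepsilon^2}{4\pi^2}. \tag{14}$$

*Proof:* The quantities $X_k$, $y_k$ and $\ell_k$ are 1-Lipschitz in $f\in L^1$. The vector $n_k$ has norm at most $1$ and Lipschitz constant $h/(\varepsilon h_{\min})$. The first two terms of (13) are therefore products of bounded Lipschitz functions. The third is a Lipschitz function of $y_k$. This proves the first claim.

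For exact data, $f=\Omega+b_k$. Write $\ell_k=\ell(b_k)$, and note that $\ell(0)\le\theta+\varepsilon$. At $b_k=0$ we also have $X_k=Y_k$ and $|y_k|\le\theta$, so $g_k=0$. The upper bound in (14) follows.

For the lower bound, put $x=h_kb_k$ and consider the three terms of (13).

- If $\chi(\ell_k)>0$, then $\int_{I_k}|\Omega+b_k|<\pi-\varepsilon$. Lemma 3.1, with $\Theta=\pi-\varepsilon$, gives $x\cdot(\Gamma(X_k)-\Gamma(Y_k))\ge\frac12\sin^2(\varepsilon/2)|x|^2\ge c_1|x|^2$.
- If $\chi(\ell_k)<1$, then $\ell_k>\theta+2\varepsilon$. The function $\ell$ is convex with gradient $h_kn_k$, so $x\cdot n_k\ge\ell(b_k)-\ell(0)\ge\varepsilon$.
- If $\chi(|y_k|)<1$, then $|y_k|>\theta$. Since $|y_k-x|\le\theta$, we get $x\cdot y_k\ge0$.

Thus every term contributes nonnegatively to $x\cdot g_k$. If $|x|\le2\pi$, then $\varepsilon\ge c_1|x|^2$, and the first two terms together contribute at least $c_1|x|^2$. If $|x|>2\pi$, then $|y_k|>\pi$, and the third contributes $x\cdot y_k\ge|x|^2-\theta|x|\ge|x|^2/2$. $\square$

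### C. The Estimator

At time $t_{k+1}$, compute

$$\bar R=\hat R_kX_k,\qquad\sigma_k=\sigma(R_{k+1}^m,\bar R),\qquad\xi_k=P^{-1}J_k^T\sigma_k, \tag{15}$$

and update the state by

$$\begin{aligned}\omega_{k+1}&=(mI+h_kD)^{-1}\big(mX_k^T\omega_k+h_k\sigma_k\big),\\ \hat\beta_{k+1}&=\hat\beta_k+\xi_k+\mu h_kP^{-1}g_k,\\ \hat R_{k+1}&=\bar R\exp\big(-(J_k\xi_k)^\times\big)\exp\big(-h_k\omega_{k+1}^\times\big).\end{aligned} \tag{16}$$

The gain $m>0$ is arbitrary. With $r=c_2/c_1\ge1$, the other gains are required to satisfy

$$\mu=\frac{3\Lambda}{c_1},\qquad\lambda_{\min}(D)\ge2\Lambda h,\qquad p:=\lambda_{\min}(P)\ge14\Lambda r^2h^2. \tag{17}$$

For every $h$ and every $\theta<\pi$, these conditions hold when $D$ and $P$ are large enough. For fixed $\theta$ and $h/h_{\min}$, they hold for any given $D$ and $P$ when $h$ is small enough.

For exact data and Lipschitz $\Omega$, we have $X_k=I+h_kf(t_k)^\times+O(h_k^2)$, $J_k=h_kI+O(h_k^2)$ and $g_k=O(h_k)$. Since $f\times\omega=\hat\Omega\times\omega$, the scheme (15)–(16) is a first-order discretization of (6).

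Between samples, the estimates are $\hat R(t)=\hat R_kX(t)$ and $\hat\Omega(t)=f(t)-X(t)^T\omega_k$. For exact data their errors are at most $d(R_k,\hat R_k)+h|b_k|$ and $|b_k|+|\omega_k|$. It therefore suffices to study the errors at the sample times.

## 4. Stability and Convergence of the Sampled Estimator

Throughout this section, (4) and (17) hold with $\theta<\pi$. Put $Q_k=R_k\hat R_k^T$ and $V_k=V(Q_k,\omega_k,b_k)$, where

$$V(Q,\omega,b)=\mathcal U(Q)+\tfrac m2|\omega|^2+\tfrac12b\cdot Pb \tag{18}$$

is the Lyapunov function of [1]. The function $\sqrt V$ is globally Lipschitz, and is bounded above and below by positive multiples of $\angle Q+|\omega|+|b|$.

Fix $u_0>0$ smaller than the three nonzero critical values of $\mathcal U$. All constants below depend only on the design parameters and on $\theta$, $h_{\min}$ and $h$. In particular, they do not depend on the motion or the bias.

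### A. Stability

**Theorem 4.1.** *There are $c>0$ and $\lambda\in(0,1)$ such that, for exact data and every state of the estimator (15)–(16),*

$$V_{k+1}-V_k\le-c\big(|\nabla\mathcal U(Q_k)|^2+|\omega_k|^2+|b_k|^2\big), \tag{19}$$

$$V_{k+1}\le\lambda^2V_k\quad\text{if }\ \mathcal U(Q_k)\le u_0. \tag{20}$$

*In particular, the error state $(I,0,0)$ is uniformly exponentially stable.*

*Proof:* Drop the index $k$ from $b,g,\sigma,\xi,J$, and write $\omega_+=\omega_{k+1}$ and $\bar Q=R_{k+1}\bar R^T$. We bound the change of each term of (18).

For the prediction, use (8) on $I_k$ with $\Omega$ in place of $f$, and set $\psi(v)=\mathcal U\big(R_{k+1}X_v(h_k)^T\hat R_k^T\big)$. Then $\psi(0)=\mathcal U(Q_k)$ and $\psi(b)=\mathcal U(\bar Q)$. By (9),

$$\nabla\psi(v)=J_v^T\sigma\big(R_{k+1},\hat R_kX_v(h_k)\big).$$

By (1) and (10), this gradient has Lipschitz constant $\frac32\Lambda h_k^2$. Expanding $\psi$ about $b$ gives

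$$\mathcal U(\bar Q)-\mathcal U(Q_k)\le\sigma\cdot Jb+\Lambda h_k^2|b|^2. \tag{21}$$

For the correction, (7) and $\sigma\cdot J\xi=\xi\cdot P\xi$ give

$$\mathcal U(Q_{k+1})-\mathcal U(\bar Q)\le-\xi\cdot P\xi-h_k\sigma\cdot\omega_++\Lambda h_k^2\big(|\xi|^2+|\omega_+|^2\big). \tag{22}$$

For the kinetic term, put $\zeta=\omega_+-X_k^T\omega_k$, so that $m\zeta=h_k(\sigma-D\omega_+)$. Then

$$\tfrac m2\big(|\omega_+|^2-|\omega_k|^2\big)=h_k\sigma\cdot\omega_+-h_k\omega_+\cdot D\omega_+-\tfrac m2|\zeta|^2. \tag{23}$$

For the bias term, put $\xi'=\mu h_kP^{-1}g$, so that $b_{k+1}=b-\xi-\xi'$. By (14) and (17),

$$b\cdot P\xi'\ge3\Lambda h_k^2|b|^2,\qquad\xi'\cdot P\xi'\le\frac{9\Lambda^2r^2h_k^4}p|b|^2\le\tfrac23\Lambda h_k^2|b|^2.$$

Also $\frac12(\xi+\xi')\cdot P(\xi+\xi')\le\frac34\xi\cdot P\xi+\frac32\xi'\cdot P\xi'$. Hence

$$\tfrac12b_{k+1}\cdot Pb_{k+1}-\tfrac12b\cdot Pb\le-\sigma\cdot Jb-2\Lambda h_k^2|b|^2+\tfrac34\xi\cdot P\xi. \tag{24}$$

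Add (21)–(24). The terms containing $\sigma$ cancel. By (17), $\Lambda h_k^2|\xi|^2\le\frac14\xi\cdot P\xi$ and $\Lambda h_k^2|\omega_+|^2\le\frac12h_k\omega_+\cdot D\omega_+$. Therefore

$$V_{k+1}-V_k\le-\Lambda h_k^2|b|^2-\tfrac12h_k\omega_+\cdot D\omega_+-\tfrac m2|\zeta|^2. \tag{25}$$

Since $d(\hat R_kY_k,\bar R)\le h_k|b|$, we have

$$|\nabla\mathcal U(Q_k)|=|\sigma(R_{k+1},\hat R_kY_k)|\le\frac m{h_k}|\zeta|+|D\omega_+|+\Lambda h_k|b|.$$

Together with $|\omega_k|\le|\omega_+|+|\zeta|$ and $h_{\min}\le h_k\le h$, this turns (25) into (19).

The only critical point in the compact set $\{\mathcal U\le u_0\}$ is the nondegenerate minimum. On that set, $\mathcal U$ is therefore at most a constant times $|\nabla\mathcal U|^2$, and (20) follows. Finally, $\{V\le u_0\}$ is invariant by (19), and (20) holds on it. $\square$

### B. Domain of Convergence

The error dynamics depend on the motion, so the stable manifold theorem for autonomous systems does not apply. We use instead the cone argument familiar from hyperbolic dynamics.

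**Theorem 4.2.** *Fix a motion and sample times satisfying (4), and any constant bias. For exact data, the errors $(Q_k,\omega_k,b_k)$ of the estimator (15)–(16) converge exponentially to $(I,0,0)$ from an open dense set of initial states whose complement has measure zero. Moreover, $\omega_k\to0$ and $b_k\to0$ from every initial state.*

*Proof:* *Step 1: limits.* Summing (19) shows that $\nabla\mathcal U(Q_k)$, $\omega_k$ and $b_k$ tend to zero. Then $\sigma_k\to0$, $\xi_k\to0$, and

$$d(Q_{k+1},Q_k)\le h\big(|b_k|+|\xi_k|+|\omega_{k+1}|\big)\to0.$$

So $Q_k$ converges to one of the four critical points. The limit is $I$ exactly when $V_k<u_0$ for some $k$. This is an open condition on the initial state, and it implies exponential convergence by (20). It remains to show that each of the other three limits attracts only a null set.

*Step 2: preimages of null sets are null.* Let $T_k$ map the error at $t_k$ to the error at $t_{k+1}$. It is $C^1$. Indeed, $\angle X_k<\ell_k$, so $\Gamma(X_k)$ is smooth in $\hat\beta_k$ wherever $\ell_k\le\pi-\varepsilon$, and $\chi(\ell_k)$ vanishes near every other point.

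Up to the passage between estimates and errors, $T_k$ is a composition of three maps. The first is the diffeomorphism $(\hat R_k,\omega_k,\hat\beta_k)\mapsto(\bar R,\omega_{k+1},\hat\beta_k)$. The last multiplies the attitude by $\exp(-h_k\omega_{k+1}^\times)$, and is also a diffeomorphism. The middle map fixes $\omega_{k+1}$ and, in the notation of the preceding proof, acts by

$$(\bar R,\hat\beta)\mapsto\big(\bar R\exp(-(J\xi)^\times),\ \hat\beta+\xi+\xi'\big).$$

Take two arguments at distance $L=d(\bar R_1,\bar R_2)+h_k|\hat\beta_1-\hat\beta_2|$, and let $\Delta$ denote differences between them. From (10), Lemma 3.2 and $|\xi|\le\Lambda h_k/p$,

$$h_k|\Delta\xi|\le\frac{\Lambda h^2}pL,\qquad h_k|\Delta\xi'|\le\frac{3r\Lambda h^2}pL,\qquad|\Delta(J\xi)|\le\frac{3\Lambda h^2}{2p}L.$$

By (17) these three bounds sum to at most $L/2$. The images are thus at distance at least $L/2$. Hence $T_k$ has an invertible derivative everywhere, and preimages of null sets under $T_k$ are null.

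*Step 3: local stable sets are null.* Fix a critical point $Q_*\ne I$. Use coordinates $z=(x,\omega,b)$ with $Q=Q_*\exp(x^\times)$. Then $T_k(0)=0$ and

$$V=\mathcal U(Q_*)+H(z)+o(|z|^2),$$

where $H$ is a quadratic form with $H(z_-)<0$ for some vector $z_-$.

When $h|b|\le\varepsilon$, the residual is $G(X_k)-G(Y_k)$, with $\angle X_k\le\theta+\varepsilon$. Near $0$, the map $T_k$ is therefore a fixed $C^1$ function of $z$, $X_k(b)$, $J_k(b)$ and the parameters $(R_k,R_{k+1},h_k)$, which lie in a compact set. By (9), the first and second derivatives of $X_k(b)$ and $J_k(b)$ are bounded in terms of $h$ alone. Consequently the derivatives $DT_k$ are bounded and equicontinuous near $0$, uniformly in $k$.

Apply (19) at $tz$, divide by $t^2$, and let $t\to0$. Since $Q_*$ is nondegenerate, this gives

$$H\big(DT_k(0)z\big)\le H(z)-c'|z|^2,$$

with $c'>0$ independent of $k$. By equicontinuity, there is a small closed ball $B$ about $0$, containing no other equilibrium, such that

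$$H\big(T_k(z)-T_k(z')\big)\le H(z-z')\qquad\text{for all }z,z'\in B\text{ and all }k. \tag{26}$$

Let $Z_j$ be the closed set of points whose orbits, started at time $t_j$, remain in $B$. These orbits tend to $0$ by Step 1. Iterating (26) gives $H(z-z')\ge0$ for all $z,z'\in Z_j$. Hence $Z_j$ meets each line parallel to $z_-$ at most once, and it is null by Fubini's theorem.

Every orbit that tends to $(Q_*,0,0)$ lies in $Z_j$ at time $t_j$ for some $j$. By Step 2, the corresponding initial states lie in a countable union of null sets. $\square$

### C. Global Convergence and the Effect of Noise

The exceptional set is removed by the following rule, applied at $t_k$ before propagation:

$$\text{if }\ \mathcal U(R_k^m\hat R_k^T)>u_0,\ \text{ replace }\hat R_k\text{ by }R_k^m. \tag{27}$$

Here $V_k$ denotes the energy before the rule is applied.

**Theorem 4.3.** *There is a constant $C$ such that the estimator (15)–(16) with the rule (27) satisfies*

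$$\sqrt{V_{k+1}}\le\lambda\sqrt{V_k}+C\eta_k \tag{28}$$

*for every state and all disturbances. Hence*

$$\sqrt{V_k}\le\lambda^k\sqrt{V_0}+\frac C{1-\lambda}\sup_{j<k}\eta_j .$$

*The errors are thus globally input-to-state stable, and uniformly globally exponentially stable for exact data.*

*Proof:* Let $\hat R_k^+$ be the estimate after (27), and put $Q'=R_k^m(\hat R_k^+)^T$. Whether or not a reset occurs,

$$\mathcal U(Q')\le\min\{u_0,\ \mathcal U(R_k^m\hat R_k^T)\}.$$

Compare the actual step with a step that uses the exact data $R_k$, $R_{k+1}$ and $\Omega+\beta_k$. In this proof, primes refer to the comparison step. Start it from

$$\hat R'=Q'^TR_k,\qquad\hat\beta'=\hat\beta_k,\qquad\omega'=X_k'X_k^T\omega_k .$$

Its initial attitude error is $Q'$, and $|\omega'|=|\omega_k|$. Since $\sqrt{\mathcal U}$ is Lipschitz, (20) gives

$$\sqrt{V_{k+1}'}\le\lambda\sqrt{V_k}+C_0\nu_k$$

for a constant $C_0$.

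We have $d(\hat R',\hat R_k^+)=\nu_k$ and $f-f'=w$. By (1) and Lemma 3.2,

$$d(\bar R,\bar R')\le\eta_k,\quad\|J_k-J_k'\|\le h\eta_k,\quad|\sigma_k-\sigma_k'|\le\Lambda\eta_k,\quad|g_k-g_k'|\le c_2\eta_k.$$

Moreover, $X_k'^T\omega'=X_k^T\omega_k$, and $\sigma$ and $J$ are bounded in both steps. By (15)–(16), the two updated states therefore differ by at most a constant times $\eta_k$. The true biases at the end of the two steps differ by $|\beta_{k+1}-\beta_k|\le\eta_k$. Since $\sqrt V$ is globally Lipschitz, (28) follows. $\square$

If the gyros are also sampled, the error made by interpolating their output can be included in $w$.

## 5. Asynchronous Direction Measurements

Now suppose that the directions need not be measured together. Let $e_1,e_2$ be fixed inertial unit vectors separated by an angle $\gamma\in(0,\pi/2]$. Sensor $j$ reports $u_j(t)=R(t)^Te_j$ on its own discrete set of times, which meets every closed interval of length $\tau$ in $[0,\infty)$. The measurements are noise-free, the bias is constant, and $|\Omega|\le\bar\Omega$ with $\bar\Omega>0$ known.

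Without bias, the gyros transport each sample exactly to a common time, and $\tau$ is unrestricted. With bias, the admissible gap depends on $\gamma$.

**Theorem 5.1.** *There are absolute constants $a_1,a_2>0$ with the following properties.*

*(i) If $\bar\Omega\tau\le a_1\sqrt\gamma$, then the estimator of Theorem 4.3, run at the times $t_k=k/\bar\Omega$ with the gains and extrapolated attitudes defined below, is globally exponentially stable. This holds uniformly over all motions, biases and sampling schedules.*

*(ii) If $\bar\Omega\tau\ge a_2\sqrt\gamma$, there are admissible schedules and two admissible motions, with different biases, that produce the same data.*

*Proof of (i):* Choose the unit of time so that $\bar\Omega=1$. Then (4) holds with $\theta=h_{\min}=h=1$. Fix one design satisfying (17) for these values, so that $\lambda$ and $C$ in (28) are absolute constants. Take $a_1\le1/4$, which ensures $3\tau<1$.

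On $[k,k+1]$, put $z_j=Xu_j$, with $X$ as in Section 3. Then

$$\dot z_j=(Xb_k)\times z_j,\qquad\frac d{dt}(Xb_k)=X(\Omega\times b_k),$$

so $|\ddot z_j|\le|b_k|+|b_k|^2$ almost everywhere.

Select one sample of sensor $j$ in $[k+1-3\tau,k+1-2\tau]$ and one in $[k+1-\tau,k+1]$. The value of $z_j$ is known at both times. Extrapolate it linearly to time $k+1$, and multiply by $X_k^T$ to obtain $\tilde u_j$. The remainder formula for linear interpolation gives

$$|\tilde u_j-R_{k+1}^Te_j|\le\delta_k:=\tfrac32\tau^2\big(|b_k|+|b_k|^2\big).$$

Let $R_{k+1}^m$ be any minimizer of $\sum_j|A^Te_j-\tilde u_j|^2$ over $A\in\mathrm{SO}(3)$. Comparison with $A=R_{k+1}$ and the triangle inequality give

$$\sum_j\big|(R_{k+1}^m)^Te_j-R_{k+1}^Te_j\big|^2\le8\delta_k^2.$$

If $n$ is a unit axis of $R_{k+1}(R_{k+1}^m)^T$, the left side equals

$$4\sin^2\frac{\nu_{k+1}}2\sum_j|n\times e_j|^2\ \ge\ 8\sin^2\frac{\nu_{k+1}}2\,\sin^2\frac\gamma2 .$$

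Thus $\nu_{k+1}\le\pi^2\delta_k/\gamma$. Using also $\nu_{k+1}\le\pi$ and $\min\{\pi,s\}\le\sqrt{\pi s}$, we obtain

$$\nu_{k+1}\le15a_1^2|b_k|+\min\{\pi,\,15a_1^2|b_k|^2\}\le11a_1|b_k|.$$

Set $R_0^m=\hat R_0$. Then $\nu_0=\angle Q_0$, and (28) bounds $\sqrt{V_1}$ by a constant times $\sqrt{V_0}$. For $k\ge1$, it gives

$$\sqrt{V_{k+1}}\le\lambda\sqrt{V_k}+C_1a_1\big(\sqrt{V_k}+\sqrt{V_{k-1}}\big),$$

with $C_1$ absolute. Choosing $a_1$ so that $\lambda+2C_1a_1<1$ proves (i).

*Proof of (ii):* We first construct the relative attitude of the two motions. Choose coordinates with $e_{1,2}=\cos(\gamma/2)\mathbf i\pm\sin(\gamma/2)\mathbf j$. Put $\gamma_*=\tan(\gamma/2)\le\min\{1,\gamma\}$ and $N=2/\sqrt{\gamma_*}\ge2$, and consider the quaternion curve

$$\mathbf c(s)=\cos s+\mathbf i\sin s+\mathbf j\,\gamma_*\sin Ns .$$

It lies in $\mathrm{span}(1,e_1)$ when $s\in\frac{2\pi}{N-1}\mathbb Z$, and in $\mathrm{span}(1,e_2)$ when $s\in\frac{2\pi}{N+1}\mathbb Z$. Both spacings are at most $2\pi\sqrt\gamma$. Furthermore,

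$$1\le|\mathbf c|^2\le2,\qquad|\mathbf c'|^2\le5,\qquad|\mathbf c''|^2\le17,\qquad|\mathbf c\wedge\mathbf c'|\ge1 .$$

Hence $\mathbf c/|\mathbf c|$ has speed between $1/2$ and $\sqrt5$, and its curvature in $\mathbb R^4$ is bounded by an absolute constant $\kappa$.

Let $q(t)$ traverse this curve from $q(0)=1$ at the constant speed $a=\bar\Omega/\kappa$. Then $|\ddot q|\le a\bar\Omega$. Sample sensor $j$ at the times corresponding to the parameter values above. With $a_2=2\sqrt5\,\pi\kappa$, the gaps are at most $a_2\sqrt\gamma/\bar\Omega\le\tau$. At those times the rotation $Z(t)$ represented by $q(t)$ fixes $e_j$.

Write $\dot q=aqv$, where $v(t)$ is a unit vector in $\mathbb R^3$. Then $\dot Z=Z(2av)^\times$ and $\ddot q=aq(\dot v-a)$. The latter gives $a^2+|\dot v|^2\le\bar\Omega^2$. Define

$$\dot R_-=(v\times\dot v-av)^\times R_-,\qquad R_-(0)=I,\qquad R_+=ZR_- .$$

The body angular velocities are $\Omega_\pm=R_-^T(v\times\dot v\pm av)$, so $|\Omega_\pm|^2=|\dot v|^2+a^2\le\bar\Omega^2$.

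Since $(v\times\dot v-av)\times v=\dot v$, we have $R_-(t)v(0)=v(t)$. Therefore $\Omega_+-\Omega_-=2av(0)$ is a nonzero constant, and the biases $\beta_\pm=\mp av(0)$ give identical gyro outputs. Finally, $R_+^Te_j=R_-^TZ^Te_j=R_-^Te_j$ at every sample time of sensor $j$. $\square$

## 6. Conclusion

The convergence theorem for the variational attitude estimator with gyro bias has been extended from continuous to sampled direction measurements. Attitude and bias can be estimated for all motions that turn through at most $\theta$ between simultaneous samples if and only if $\theta<\pi$. Throughout this range, an explicit scheme dissipates the energy of the continuous estimator and converges almost globally. With a reset, it is globally exponentially stable and robust to noise and bias drift. For two asynchronous sensors, the threshold on $\bar\Omega\tau$ has the exact order $\sqrt\gamma$.

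The gain conditions (17) are sufficient and have not been optimized, and no numerical study is reported here. The exact asynchronous threshold as a function of $\gamma$ remains to be determined.
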